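# Asymptotic Statistical Analysis of Sparse Group LASSO via a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an i.i.d. Gaussian design, the Sparse Group LASSO (SGL) estimator behaves like its proximal operator applied to the signal plus Gaussian noise. Chen, Bu and Xu derived this characterization through approximate message passing (AMP). We give a short, self-contained proof that uses neither AMP iterates nor Gordon's inequality. A change of variables and one expected determinant bound the law of the minimizer by $4\sqrt n$ times the law of the minimizer of a convex problem with no random matrix. One subgradient inequality then locates the latter minimizer. The proof gives almost sure convergence for every penalty level and every proportion of $\ell_1$ penalty, with or without noise.

## 1 Introduction

Consider the linear model
$$y=X\beta+w, \tag{1.1}$$
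with design $X\in\mathbb R^{n\times p}$, signal $\beta\in\mathbb R^p$ and noise $w\in\mathbb R^n$. Partition the coordinates into $L$ groups of sizes $p_1,\dots,p_L$. Write $b_l$ for the $l$-th block of a vector $b$, and $\|\cdot\|$ for the Euclidean norm.

The LASSO [19] selects individual coordinates, and the Group LASSO [21] selects whole groups. SGL [14] combines their penalties: for $\lambda>0$ and $\gamma\in[0,1]$,
$$\hat\beta\in\operatorname*{argmin}_b\ \tfrac12\|y-Xb\|^2+\lambda J(b),\qquad J(b)=\gamma\|b\|_1+(1-\gamma)\sum_{l=1}^L\sqrt{p_l}\,\|b_l\|. \tag{1.2}$$
Its proximal operator is
$$\eta(s,\theta)=\operatorname*{argmin}_b\ \tfrac12\|s-b\|^2+\theta J(b).$$
The main theorem of Chen, Bu and Xu [6, Theorem 1] concerns the regime in which $n$ and $p$ grow proportionally. It says that pseudo-Lipschitz statistics of $\hat\beta$ agree asymptotically with those of $\eta(\beta+\tau_*Z,\alpha\tau_*)$, where $Z$ is standard Gaussian and $(\alpha,\tau_*)$ solves two scalar equations.

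There are two standard routes to such a result. The route of [6] follows Bayati and Montanari [2]. It tracks the AMP iterates by the state evolution theorem of [4], and must then show that they approach the minimizer of a cost that is not strongly convex.

The shorter route, which we take as the benchmark, is the convex Gaussian min-max theorem (CGMT) [15, 17, 16]. It gives the distribution of the LASSO in [13, 5]. Recent work relates it to AMP [11] and extends it to matrix variables [8]. The CGMT rests on Gordon's inequality [9] and a minimax theorem, and it compares optimal *values*. To learn about a minimizer, one introduces a dual variable, restricts both variables to compact sets, and proves a gap between the optimal value and the value over a set of bad points.

Our contribution is to compare the *minimizers* directly (Theorem 2). The comparison holds in every dimension and for every finite coercive convex penalty. Its entire proof is a page of calculus, and it replaces Gordon's inequality, the minimax theorem, the dual variable, the compact restrictions and the analysis of optimal values. The only outside tools in this paper are textbook facts from calculus, convex analysis and probability.

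Several ingredients are borrowed.

- The density of a convex estimator is obtained from its optimality condition in [22], and with a random linear perturbation in [18]. This is an elementary case of the Kac–Rice formula.
- The closest work in method applies Kac–Rice to empirical risks [10, 1]. In particular, [1] derives sharp asymptotics for smooth convex problems from limiting Hessian spectra and a rate function. Here a finite-dimensional inequality takes the place of both.
- The identity we use for the expected determinant is a special case of one in [12].
- Our auxiliary problem is a version of Gordon's. Locating its minimizer (Lemma 3.6) parallels the corresponding step in [13, 5].

To our knowledge, Theorem 2 and the resulting proof are new.

Section 2 gives the assumptions and the proximal operator. Section 3 states the results and explains how they fit together. Section 4 discusses their scope. The appendices contain the proofs.

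## 2 Setting

### 2.1 Assumptions and Scalar Equations

We take $X,\beta,w$ independent, let $p\to\infty$ with $n=n(p)$, and assume the following.

- **(A1)** The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$.
- **(A2)** The entries of $\beta$ are i.i.d. copies of $\Pi$, with $\mathbb E\Pi^2<\infty$.
- **(A3)** The entries of $w$ are i.i.d. copies of $W$, with $\sigma^2:=\mathbb EW^2<\infty$.
- **(A4)** $n/p\to\delta\in(0,\infty)$.
- **(A5)** The groups are deterministic, $L$ is fixed, and $p_l/p\to r_l>0$.

These are the assumptions of [6], without the logarithmic factor in its moment condition on $\Pi$. In almost sure statements, $\beta$ and $w$ are initial segments of two fixed i.i.d. sequences. We exclude the trivial case $\sigma^2+\mathbb E\Pi^2=0$, in which $y=0$ and $\hat\beta=\beta=0$.

Let $Z\sim\mathcal N(0,I_p)$ be independent of $\beta$. For $\alpha>0$, the **state evolution** is
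$$\tau_{t+1}^2=F_\alpha(\tau_t),\qquad F_\alpha(\tau)=\sigma^2+\lim_{p\to\infty}\frac1{\delta p}\,\mathbb E\|\eta(\beta+\tau Z,\alpha\tau)-\beta\|^2. \tag{2.1}$$
At a fixed point $\tau_*^2=F_\alpha(\tau_*)$, the **calibration** is
$$\lambda=\alpha\tau_*\Big(1-\lim_{p\to\infty}\frac1{\delta p}\,\mathbb E\,(\operatorname{div}\eta)(\beta+\tau_*Z,\alpha\tau_*)\Big). \tag{2.2}$$
The divergence is taken in the first argument, so $\operatorname{div}\eta/p$ is the quantity $\langle\eta'\rangle$ of [6]. Both limits exist, by (C.2) below.

### 2.2 Proximal Operator and Its Limit

The function $J$ is a norm, and $J(b)\le\sqrt p\,\|b\|$ by Cauchy–Schwarz. For $\theta,\theta'>0$,
$$b=\eta(s,\theta)\iff s-b\in\theta\,\partial J(b), \tag{2.3}$$
$$\|\eta(s,\theta)-\eta(s',\theta')\|\le\|s-s'\|+\sqrt p\,|\theta-\theta'|. \tag{2.4}$$
The first line is the optimality condition. For the second, write $s-b=\theta v$ with $v\in\partial J(b)$, so that $\|v\|\le\sqrt p$. Then $b=\eta(s+(\theta'-\theta)v,\theta')$, and proximal operators are nonexpansive.

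For a square-integrable random variable $V$, put
$$\bar J(V)=\gamma\,\mathbb E|V|+(1-\gamma)\sqrt{\mathbb EV^2},\qquad \bar\eta(V,\theta)=c\,S(V),$$
where
$$S(x)=\operatorname{sign}(x)(|x|-\gamma\theta)_+,\qquad c=\Big(1-\frac{(1-\gamma)\theta}{\sqrt{\mathbb ES(V)^2}}\Big)_+ .$$
We set $c=0$ if $S(V)=0$ almost surely.

**Lemma 2.1.** *The map $\bar\eta(\cdot,\theta)$ is the proximal operator of $\theta\bar J$ on $L^2$. If $\mathbf V\in\mathbb R^p$ consists of i.i.d. copies of $V$, and $S$ acts coordinatewise, then*
$$\tfrac1p\,\mathbb E\|\eta(\mathbf V,\theta)-c\,S(\mathbf V)\|^2\to0 .$$

The proof is in Appendix A.

## 3 Main Results

### 3.1 State Evolution and Calibration

Two propositions show that the parameters in the main theorem are well defined.

**Proposition 3.1.** *For each $\alpha>0$, the equation $\tau^2=F_\alpha(\tau)$ has at most one positive solution. If there is one, then $\tau_t$ converges to it monotonically from every $\tau_0>0$.*

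**Proposition 3.2.** *For each $\lambda>0$, exactly one pair $(\alpha,\tau_*)\in(0,\infty)^2$ satisfies $\tau_*^2=F_\alpha(\tau_*)$ and (2.2).*

They are proved in Appendices C and D. The corresponding statements in [6] assume $\sigma>0$ and restrict the ranges of $\alpha$ and $\lambda$. From now on, $(\alpha,\tau_*)$ is the pair associated with $\lambda$, and $\tau_0>0$.

### 3.2 Characterization of the SGL Estimate Under Pseudo-Lipschitz Functions

**Definition 3.3** (cf. [4]). Fix integers $d,k\ge1$. Functions $\varphi_p:\mathbb R^{dp}\to\mathbb R$ are *uniformly pseudo-Lipschitz of order $k$* if, for some $C$ independent of $p$,
$$|\varphi_p(a)-\varphi_p(b)|\le C\Big(1+\frac{\|a\|+\|b\|}{\sqrt p}\Big)^{k-1}\frac{\|a-b\|}{\sqrt p}\qquad\text{for all }a,b.$$

We write $\mathbb E_Z$ for expectation over the Gaussian vectors with $\beta$ held fixed.

**Theorem 1.** *Assume (A1)–(A5), and let $\lambda>0$ and $\gamma\in[0,1]$. Then $\hat\beta$ is almost surely unique. For uniformly pseudo-Lipschitz $\varphi_p:\mathbb R^p\times\mathbb R^p\to\mathbb R$ of any order $k$, almost surely,*
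$$\varphi_p(\hat\beta,\beta)-\mathbb E_Z\,\varphi_p\big(\eta(\beta+\tau_*Z,\alpha\tau_*),\beta\big)\to0, \tag{3.1}$$
$$\lim_{t\to\infty}\limsup_{p\to\infty}\Big|\varphi_p(\hat\beta,\beta)-\mathbb E_Z\,\varphi_p\big(\eta(\beta+\tau_tZ,\alpha\tau_t),\beta\big)\Big|=0. \tag{3.2}$$
*If $\mathbb E|\Pi|^k<\infty$, which is automatic for $k\le2$, both statements also hold with the expectation taken over $(\beta,Z)$.*

**Remark 3.4.** Equation (3.2) gives the identity of [6, Theorem 1],
$$\lim_p\varphi_p(\hat\beta,\beta)=\lim_t\lim_p\mathbb E\,\varphi_p\big(\eta(\beta+\tau_tZ,\alpha\tau_t),\beta\big),$$
whenever the inner limits exist. We state it as a difference because they need not exist, as $\varphi_p=(-1)^p$ shows. The moment condition for averaging over $\beta$ is not written in [6], but it is necessary. If it fails, then $\varphi_p(a,b)=(\|b\|/\sqrt p)^k$ has infinite expectation, while the left side tends to $(\mathbb E\Pi^2)^{k/2}$.

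**Corollary 3.5.** *Almost surely, $\|\hat\beta-\beta\|^2/p\to\delta(\tau_*^2-\sigma^2)$.*

*Proof.* Take $\varphi_p(a,b)=\|a-b\|^2/p$ and use (2.1). ∎

The proof of Theorem 1 passes through an auxiliary minimizer $\tilde h$:
$$\boxed{\ \hat\beta\ \xrightarrow{\ \text{Theorem 2}\ }\ \beta+\tilde h\ \xrightarrow{\ \text{Lemmas 3.6, 3.7}\ }\ \eta(\beta+\tau_*Z,\alpha\tau_*)\ }$$
The first arrow removes the random matrix.

**Theorem 2.** *Let $n\ge2$, and let $G\in\mathbb R^{(n-1)\times p}$ and $Z\in\mathbb R^p$ have i.i.d. standard Gaussian entries. Let $f:\mathbb R^p\to\mathbb R$ be convex with bounded sublevel sets, and define*
$$\mathcal C(h)=\tfrac12\|Gh\|^2+f(h),\qquad \widetilde{\mathcal C}(h)=\tfrac12\big(\sqrt n\,\|h\|-Z^\top h\big)_+^2+f(h).$$
*Then, for every open $O\subset\mathbb R^p$,*
$$\mathbb P(\operatorname{argmin}\mathcal C\subset O)\le4\sqrt n\ \mathbb P\big(\operatorname{argmin}\widetilde{\mathcal C}\cap\overline O\ne\emptyset\big).$$

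Write $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n=\|a\|/\sqrt n$. To apply Theorem 2, we rotate the noise into the first observation and absorb that observation into $f$. The auxiliary cost, divided by $n^2$, becomes
$$\ell(h)=\tfrac12\big(\|w\|_n-\langle Z_1,h\rangle_n\big)^2+\tfrac12\big(\|h\|_n-\langle Z_2,h\rangle_n\big)_+^2+\frac\lambda nJ(\beta+h), \tag{3.3}$$
with independent $Z_1,Z_2\sim\mathcal N(0,I_p)$. Put
$$\theta=\alpha\tau_*,\quad \zeta=\lambda/\theta,\quad \rho=\sqrt{\tau_*^2-\sigma^2},\quad u=\eta(\beta+\sigma Z_1+\rho Z_2,\theta)-\beta. \tag{3.4}$$
The vector $\sigma Z_1+\rho Z_2$ has the law of $\tau_*Z$. The following deterministic lemma shows that $u$ approximates the minimizers of $\ell$.

**Lemma 3.6.** *Consider deterministic sequences $\beta,w,Z_1,Z_2$ for which $\|Z_2\|_n$ is bounded and*
$$\|w\|_n\to\sigma,\quad\|u\|_n\to\rho,\quad\langle Z_1,u\rangle_n\to(1-\zeta)\sigma,\quad\langle Z_2,u\rangle_n\to(1-\zeta)\rho. \tag{3.5}$$
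*If $\rho=0$, assume also that $\beta=0$ and $\gamma<1$. Then $\|\tilde h-u\|_n\to0$ for any choice of minimizers $\tilde h$ of $\ell$.*

In expectation, the last three limits in (3.5) restate the equations (2.1) and (2.2). A fourth-moment bound controls the fluctuations well enough to absorb the factor $4\sqrt n$.

**Lemma 3.7.** *Let $\phi_p(b,z)$ be uniformly pseudo-Lipschitz of order $k$ on $\mathbb R^p\times\mathbb R^{dp}$. Put $\bar\phi_p(b)=\mathbb E\phi_p(b,Z)$, where $Z\sim\mathcal N(0,I_{dp})$.*

*(a) If $\|b\|\le M\sqrt p$, then $\mathbb E(\phi_p(b,Z)-\bar\phi_p(b))^4\le C_M\,p^{-2}$.*

*(b) If $\mathbb E|\Pi|^{\max(k,2)}<\infty$, then $\bar\phi_p(\beta)-\mathbb E\bar\phi_p(\beta)\to0$ almost surely.*

Appendix B proves both theorems and both lemmas.

## 4 Discussion and Future Work

Theorem 2 rests on a simple coincidence. At a fixed point $h$, the gradients of the two costs are the same function of one scalar and one Gaussian vector. The scalar has a chi law in the first problem and a normal law in the second. Our bound on the ratio of expected Hessian determinants converts the chi density into a constant multiple of the normal density.

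The group structure plays a small part. Given a solution of (2.1) and (2.2) with $\tau_*>\sigma$, the proof of (3.1) works unchanged for any sequence of norms $J$.

The method has limits. It controls exact minimizers, whereas the CGMT also controls approximate ones. It does not address the convergence of the AMP algorithm [6, Theorem 2], an intermediate step in [6] that is not needed here. It would be interesting to know whether Theorem 2 has an analogue for losses that are not rotationally invariant, and whether the factor $\sqrt n$ can be reduced.

## Appendix A. SGL Proximal Operator

*Proof of Lemma 2.1.* The composition formula is standard (see [20]), and we check it directly. Write $S=S(V)$. Pointwise, $V-S$ is a subgradient of $\gamma\theta|\cdot|$ at $S$, and hence at $cS$. Also, $S-cS$ is a subgradient of $(1-\gamma)\theta\|\cdot\|_{L^2}$ at $cS$. Adding gives $V-cS\in\theta\,\partial\bar J(cS)$, which is the first assertion.

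Apply this to the uniform measure on group $l$. With $m_l=\|S(\mathbf V_l)\|/\sqrt{p_l}$, the $l$-th block of $\eta(\mathbf V,\theta)$ is $(1-(1-\gamma)\theta/m_l)_+S(\mathbf V_l)$. Let $m=\sqrt{\mathbb ES^2}$. The distance from this block to $cS(\mathbf V_l)$ is
$$\sqrt{p_l}\,\big|(m_l-(1-\gamma)\theta)_+-c\,m_l\big|\le\sqrt{p_l}\,|m_l-m|,$$
because the expression inside the bars is 1-Lipschitz in $m_l$ and vanishes at $m$. Finally, $\mathbb E(m_l-m)^2\le\mathbb E|m_l^2-m^2|\to0$ by the law of large numbers in $L^1$. ∎

## Appendix B. Proof of Main Results

We begin by deducing Theorem 1 from Theorem 2 and Lemmas 3.6 and 3.7. We use Gaussian integration by parts in the form $\mathbb E[Z^\top g(Z)]=\mathbb E\operatorname{div}g(Z)$ for Lipschitz $g:\mathbb R^p\to\mathbb R^p$.

### Proof of Theorem 1

**Uniqueness.** Fix $\beta,w$, and let
$$v(X)=\min_h\ \tfrac12\|w-Xh\|^2+\lambda J(\beta+h).$$
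Comparison with $h=0$ confines the minimizers to a compact set independent of $X$. So $v$ is locally Lipschitz, and by Rademacher's theorem it is differentiable at almost every $X$. At such an $X$, every minimizer $h$ satisfies $\nabla v(X)=-rh^\top$ with $r=w-Xh$, because the cost at this fixed $h$ touches $v$ from above. All minimizers have the same $r$, by strict convexity of the square. If $r\ne0$, the gradient determines $h$. If $r=0$, then $0\in\partial J(\beta+h)$, so $h=-\beta$.

**A typical event.** The four quantities
$$\|u\|_n^2,\qquad\langle Z_1,u\rangle_n,\qquad\langle Z_2,u\rangle_n,\qquad\|Z_2\|_n^2 \tag{B.1}$$
are uniformly pseudo-Lipschitz of order 2 in $(\beta,Z_1,Z_2)$. By (2.1), (2.2) and integration by parts, their expectations tend to $\rho^2$, $(1-\zeta)\sigma$, $(1-\zeta)\rho$ and $1/\delta$. By Lemma 3.7(b), their expectations given $\beta$ have the same limits almost surely.

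If $\rho=0$, Lemma 2.1 gives $c\,S(\Pi+\tau_*N)=\Pi$ almost surely, where $N\sim\mathcal N(0,1)$ is independent of $\Pi$. Since $N$ is unbounded, this forces $c=0$. Hence $\Pi=0$ and $\gamma<1$, as Lemma 3.6 requires.

Condition on sequences $\beta,w$ for which these almost sure statements hold, $\|w\|_n\to\sigma$, and $\|\beta\|_n$ is bounded. Put $\mu_p=\mathbb E_Z\varphi_p(\beta+u,\beta)$, which is the expectation in (3.1). Let $\mathcal E_p$ be the event that $\varphi_p(\beta+u,\beta)$ and the four quantities (B.1) all lie within $p^{-1/16}$ of their conditional means. Lemma 3.7(a) and Markov's inequality give $\mathbb P(\mathcal E_p^c)=O(p^{-7/4})$.

Lemma 3.6 applies to every sequence of outcomes in $\mathcal E_p$. Thus $\|\tilde h-u\|_n\to0$ uniformly over $\mathcal E_p$ and over the minimizers $\tilde h$ of $\ell$. Fix $\epsilon>0$, and consider the open set
$$O=\{h:|\varphi_p(\beta+h,\beta)-\mu_p|>\epsilon\}.$$
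By the pseudo-Lipschitz bound, for large $p$ no minimizer of $\ell$ lies in $\overline O$ on the event $\mathcal E_p$.

**Comparison.** An orthogonal transformation of $\mathbb R^n$ preserves the law of $X$, so we may assume $w=(\|w\|,0,\dots,0)$. Let $Z_1^\top$ be the first row of $\sqrt nX$, and let $G$ consist of the other rows. Then $n$ times the SGL cost at $\beta+h$ is $\frac12\|Gh\|^2+f(h)$, where
$$f(h)=\tfrac12\big(\sqrt n\,\|w\|-Z_1^\top h\big)^2+n\lambda J(\beta+h).$$
With $Z=Z_2$, the corresponding $\widetilde{\mathcal C}$ is $n^2\ell$. Apply Theorem 2 given $Z_1$, and average over $Z_1$. For large $p$,
$$\mathbb P(\hat\beta-\beta\in O)\le4\sqrt n\ \mathbb P(\mathcal E_p^c)=O(p^{-5/4}).$$
The Borel–Cantelli lemma proves (3.1).

By (2.4), replacing $\tau_*$ with $\tau_t$ changes $\mu_p$ by at most $C|\tau_t-\tau_*|(1+\|\beta\|_n)^{k-1}$. So (3.2) follows from Proposition 3.1. The last assertion follows from Lemma 3.7(b), applied at $\tau_*$ and at each $\tau_t$. ∎

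### Proof of Theorem 2

**Step 1: the two densities.** Let $f_\epsilon$ be a mollification of $f$ at scale $\epsilon$, plus $\epsilon\|h\|^2$. It is smooth and strongly convex, and $f_\epsilon\to f$ locally uniformly as $\epsilon\to0$. Define $\mathcal C_\epsilon$ and $\widetilde{\mathcal C}_\epsilon$ with $f_\epsilon$ in place of $f$.

Take an independent $U\sim\mathcal N(0,I_p)$, and let $\psi$ be the density of $\epsilon U$. Let $h_\epsilon$ minimize $\mathcal C_\epsilon(h)-\epsilon U^\top h$, and let $\tilde h_\epsilon$ minimize $\widetilde{\mathcal C}_\epsilon(h)-\epsilon U^\top h$.

Given $G$, the map $\nabla\mathcal C_\epsilon$ is a diffeomorphism of $\mathbb R^p$ that sends $h_\epsilon$ to $\epsilon U$. Changing variables and using Tonelli's theorem,
$$\mathbb P(h_\epsilon\in O)=\int_O\mathbb E\big[\psi(\nabla\mathcal C_\epsilon(h))\det\nabla^2\mathcal C_\epsilon(h)\big]\,dh. \tag{B.2}$$
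The function $\widetilde{\mathcal C}_\epsilon$ is strongly convex, and it is smooth on the open set where $B(h):=\sqrt n\|h\|-Z^\top h$ is positive. The same change of variables on this set gives
$$\mathbb P(\tilde h_\epsilon\in O)\ge\int_O\mathbb E\big[\psi(\nabla\widetilde{\mathcal C}_\epsilon(h))\det\nabla^2\widetilde{\mathcal C}_\epsilon(h)\,;\ B(h)>0\big]\,dh. \tag{B.3}$$
We compare the two integrands at a fixed $h\ne0$.

**Step 2: gradients and Hessians.** Put $e=h/\|h\|$, $P=I-ee^\top$ and $m=n-2$.

In the first problem, let $s=\|Ge\|$. Complete $v_0=Ge/s$ to an orthonormal basis $v_0,\dots,v_m$ of $\mathbb R^{n-1}$ that depends only on $Ge$. Since $GP$ is independent of $Ge$, the vectors $g_i=PG^\top v_i$ are i.i.d. $\mathcal N(0,P)$ and independent of $s$. With $\xi=se+g_0$,
$$G^\top G=\xi\xi^\top+\sum_{i=1}^m g_ig_i^\top,\qquad G^\top Gh=\xi\xi^\top h.$$

In the second problem, let $s=\sqrt n-Z^\top e$ and $g_0=-PZ$. Again $g_0\sim\mathcal N(0,P)$ is independent of $s$. With $\xi=se+g_0$,
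$$B(h)=\xi^\top h=s\|h\|,\qquad\nabla B(h)=\xi,\qquad\nabla^2B(h)=\sqrt n\,P/\|h\|.$$

Writing $M=\xi\xi^\top+\nabla^2f_\epsilon(h)\succ0$ in both cases, we obtain:

| Cost | Law of $s$ | Gradient | Hessian |
|---|---|---|---|
| $\mathcal C_\epsilon$ | $\chi_{n-1}$ | $\xi\xi^\top h+\nabla f_\epsilon(h)$ | $M+\sum_{i=1}^m g_ig_i^\top$ |
| $\widetilde{\mathcal C}_\epsilon$, on $s>0$ | $\mathcal N(\sqrt n,1)$ | $\xi\xi^\top h+\nabla f_\epsilon(h)$ | $M+s\sqrt n\,P$ |

**Step 3: the determinant.** Fix $s>0$ and $g_0$, and hence $M$. The polynomial $q(x)=\det(M+xP)=\sum_jq_jx^j$ has nonnegative coefficients, since $M\succ0$ and $P\succeq0$. For any $p\times p$ matrix $A$ and $g\sim\mathcal N(0,P)$,
$$\mathbb E\det(A+gg^\top)=\det A+\operatorname{tr}(P\operatorname{adj}A)=(1+\partial_x)\det(A+xP)\big|_{x=0}.$$
Apply this once for each of $g_1,\dots,g_m$. For every $x>0$,
$$\mathbb E\det\Big(M+\sum_{i=1}^mg_ig_i^\top\Big)=\big[(1+\partial_x)^mq\big](0)=\sum_{j\le m}\frac{m!}{(m-j)!}\,q_j\le m!\,x^{-m}e^x\,q(x), \tag{B.4}$$
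where the inequality uses $x^{m-j}/(m-j)!\le e^x$.

Take $x=s\sqrt n$, so that $q(x)$ is the determinant of the second Hessian. Multiply the factor $m!\,x^{-m}e^x$ by the $\chi_{n-1}$ density. The powers of $s$ cancel:
$$\frac{s^{m}e^{-s^2/2}}{2^{(n-3)/2}\,\Gamma(\frac{n-1}2)}\cdot\frac{m!\,e^{s\sqrt n}}{(s\sqrt n)^m}=K_n\,\frac{e^{-(s-\sqrt n)^2/2}}{\sqrt{2\pi}}.$$
The duplication formula $\Gamma(n-1)=2^{n-2}\Gamma(\frac{n-1}2)\Gamma(\frac n2)/\sqrt\pi$ and Stirling's bound give
$$K_n=2\,\Gamma\big(\tfrac n2+1\big)\big(\tfrac{2\mathrm e}n\big)^{n/2}\le2\sqrt{\pi n}\,\exp\big(\tfrac1{6n}\big)\le4\sqrt n .$$
The factor $\psi(\xi\xi^\top h+\nabla f_\epsilon(h))$ is the same function of $(s,g_0)$ in both problems. Integrating over $(s,g_0)$, the integrand of (B.2) is at most $4\sqrt n$ times that of (B.3). Hence
$$\mathbb P(h_\epsilon\in O)\le4\sqrt n\ \mathbb P(\tilde h_\epsilon\in O). \tag{B.5}$$

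**Step 4: removing the smoothing.** Let $\epsilon\to0$ along a sequence. The perturbed costs converge locally uniformly to $\mathcal C$ and $\widetilde{\mathcal C}$, whose sets of minimizers are nonempty and compact. The distances from $h_\epsilon$ and $\tilde h_\epsilon$ to these respective sets tend to zero. Indeed, on the points at a fixed positive distance from such a set, the perturbed cost eventually exceeds its value at a fixed point of the set, and convexity excludes minimizers farther away.

So $\operatorname{argmin}\mathcal C\subset O$ implies that $h_\epsilon\in O$ eventually. Likewise, if $\tilde h_\epsilon\in O$ infinitely often, then $\operatorname{argmin}\widetilde{\mathcal C}$ meets $\overline O$. Fatou's lemma, applied to each side of (B.5), completes the proof. ∎

### Proof of Lemma 3.6

Suppose the conclusion fails. By convexity, along a subsequence there are points $h$ with $\ell(h)\le\ell(u)$ and $\|h-u\|_n=\epsilon$, for a fixed $\epsilon>0$. Put
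$$A_1(h)=\|w\|_n-\langle Z_1,h\rangle_n,\qquad A_2(h)=\|h\|_n-\langle Z_2,h\rangle_n,$$
and $\Delta=\|u\|_n\|h\|_n-\langle u,h\rangle_n\ge0$. By (3.5), $A_1(u)\to a_1:=\zeta\sigma$ and $A_2(u)\to a_2:=\zeta\rho$.

By (2.3), the vector $\zeta(\sigma Z_1+\rho Z_2-u)$ is a subgradient of $\lambda J$ at $\beta+u$. Since $\|h\|_n$ is bounded and $\|u\|_n\to\rho$,
$$\begin{aligned}\frac\lambda n\big[J(\beta+h)-J(\beta+u)\big]&\ge\zeta\,\langle\sigma Z_1+\rho Z_2-u,\ h-u\rangle_n\\&=a_1\big(a_1-A_1(h)\big)+a_2\big(a_2-A_2(h)\big)+\zeta\Delta+o(1).\end{aligned}$$
Insert this in (3.3), use $A_2\le(A_2)_+$, and complete the squares:
$$0\ge\ell(h)-\ell(u)\ge\tfrac12\big(A_1(h)-a_1\big)^2+\tfrac12\big(A_2(h)_+-a_2\big)^2+\zeta\Delta-o(1).$$
All three nonnegative terms therefore tend to zero.

Suppose $\rho>0$, and let $\kappa=\|h\|_n/\|u\|_n$, which is bounded. Then $\|h-\kappa u\|_n^2=2\kappa\Delta\to0$. The function $A_2$ is positively homogeneous and uniformly Lipschitz, so $A_2(h)=\kappa a_2+o(1)$. Since $A_2(h)_+\to a_2>0$, we get $\kappa\to1$. Thus $\|h-u\|_n\to0$, a contradiction.

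Suppose $\rho=0$, so that $\beta=0$ and $\gamma<1$. Now $A_1(h)$ and $A_1(u)$ both tend to $a_1$, and $A_2(u)\to0$. Hence $\ell(h)\le\ell(u)$ gives $J(h)/n\le J(u)/n+o(1)=o(1)$. Since $J(h)\ge(1-\gamma)\min_l\sqrt{p_l}\,\|h\|$, we get $\|h\|_n\to0$. Again $\|h-u\|_n\to0$, a contradiction. ∎

### Proof of Lemma 3.7

(a) The Gaussian Poincaré inequality states that $\operatorname{Var}g(Z)\le\mathbb E\|\nabla g(Z)\|^2$ for locally Lipschitz $g$ of polynomial growth. Apply it to $g=\phi_p(b,\cdot)-\bar\phi_p(b)$ and to $g^2$. With $x=(\mathbb Eg^4)^{1/2}$ and $v=(\mathbb E\|\nabla g\|^4)^{1/2}$, Cauchy–Schwarz gives
$$x^2=(\mathbb Eg^2)^2+\operatorname{Var}(g^2)\le v^2+4xv.$$
So $x\le5v$. Definition 3.3 gives $v^2=O(p^{-2})$.

(b) Let $r=\max(k,2)$. We may write $\beta_j=T(N_j)$, with $N_j$ i.i.d. standard Gaussian. Given $\epsilon\in(0,1)$, choose a Lipschitz function $\tilde T$ with $\mathbb E|T(N_1)-\tilde T(N_1)|^r\le\epsilon^r$, and put $\tilde\beta_j=\tilde T(N_j)$. Then $\bar\phi_p(\tilde\beta)$ is a uniformly pseudo-Lipschitz function of $(N_1,\dots,N_p)$. By (a) and Borel–Cantelli, the assertion holds for $\tilde\beta$. Moreover,
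$$|\bar\phi_p(\beta)-\bar\phi_p(\tilde\beta)|\le C\Big(1+\frac{\|\beta\|+\|\tilde\beta\|}{\sqrt p}\Big)^{k-1}\frac{\|\beta-\tilde\beta\|}{\sqrt p}.$$
By the strong law of large numbers, the right side has limit superior at most $C'\epsilon$ almost surely. By the Hölder and Jensen inequalities, its expectation is at most $C'\epsilon$. The constant $C'$ does not depend on $\epsilon$, so letting $\epsilon\to0$ proves (b). ∎

## Appendix C. Analysis of State Evolution

Let $N\sim\mathcal N(0,1)$ be independent of $\Pi$. We work in the Hilbert space of square-integrable functions of $(\Pi,N)$, with inner product $\langle H,H'\rangle_\delta=\mathbb E[HH']/\delta$ and norm $\|\cdot\|_\delta$. Put $j(H)=\bar J(\Pi+H)/\delta$.

By Lemma 2.1, the variable $H_\tau=\bar\eta(\Pi+\tau N,\alpha\tau)-\Pi$ is characterized by
$$N-H_\tau/\tau\in\alpha\,\partial j(H_\tau). \tag{C.1}$$
By the same lemma and integration by parts, the limits in (2.1) and (2.2) exist, and these equations read
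$$F_\alpha(\tau)=\sigma^2+\|H_\tau\|_\delta^2,\qquad\lambda=\alpha\big(\tau_*-\langle N,H_{\tau_*}\rangle_\delta\big). \tag{C.2}$$

*Proof of Proposition 3.1.* We adapt the classical monotonicity property of projected gradient steps [7]. Let $0<\tau<\tau'$, $H=H_\tau$ and $H'=H_{\tau'}$. Cauchy–Schwarz and the monotonicity of $\partial j$ give
$$\big(\|H\|_\delta-\|H'\|_\delta\big)\Big(\frac{\|H\|_\delta}\tau-\frac{\|H'\|_\delta}{\tau'}\Big)\le\Big\langle H-H',\ \frac H\tau-\frac{H'}{\tau'}\Big\rangle_\delta\le0. \tag{C.3}$$
Hence $\|H_\tau\|_\delta$ is nondecreasing in $\tau$, and $\|H_\tau\|_\delta/\tau$ is nonincreasing. So $F_\alpha$ is nondecreasing and $F_\alpha(\tau)/\tau^2$ is nonincreasing. If a positive fixed point exists, the sequence $\tau_t$ therefore moves monotonically toward it without crossing it. Since $F_\alpha$ is continuous by (2.4), the limit is a positive fixed point.

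It remains to exclude two fixed points $0<\tau<\tau'$. The function $\sigma^2/\tau^2+\|H_\tau\|_\delta^2/\tau^2$ would equal 1 at both. This forces $\sigma=0$, and $H/\tau$ and $H'/\tau'$ are then unit vectors. The middle term of (C.3) equals $\frac12(\tau+\tau')\|H/\tau-H'/\tau'\|_\delta^2$, so $H/\tau=H'/\tau'$.

With $V=\Pi+\tau N$, we have $N-H/\tau=(V-\bar\eta(V,\alpha\tau))/\tau$. By the formula for $\bar\eta$, this has the sign of $V$. Thus $\Pi+\tau N$ and $\Pi+\tau'N$ have the same sign almost surely, which forces $\Pi=0$. Together with $\sigma=0$, this is the trivial case excluded in Section 2.1. ∎

## Appendix D. Analysis of Calibration

*Proof of Proposition 3.2.* Following [5, 3], we identify the two equations with the optimality condition of a convex problem on the Hilbert space of Appendix C. Let
$$D(H)=\sqrt{\sigma^2+\|H\|_\delta^2}-\langle N,H\rangle_\delta,\qquad Q(H)=\tfrac12D(H)_+^2+\lambda j(H).$$
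The functional $Q$ is convex and continuous. On a sublevel set, $D(H)$ is bounded above, and so is $\mathbb E|H|$ because $\bar J(V)\ge\mathbb E|V|$. Choose $R$ with $\|N\mathbf 1_{|N|>R}\|_\delta\le\frac12$. Then
$$D(H)\ge\tfrac12\|H\|_\delta-R\,\mathbb E|H|/\delta.$$
So the sublevel sets are bounded, and $Q$ has a minimizer $H$.

If $D(H)\le0$, then $D_+^2$ has zero derivative at $H$, since $D$ is Lipschitz. So $H$ minimizes $j$, that is, $H=-\Pi$. This contradicts $D(-\Pi)=\sqrt{\sigma^2+\mathbb E\Pi^2/\delta}>0$. Hence $D(H)>0$, and both
$$\tau_*=\sqrt{\sigma^2+\|H\|_\delta^2}\qquad\text{and}\qquad\alpha=\lambda/D(H)$$
are positive. The optimality condition $D(H)(N-H/\tau_*)\in\lambda\,\partial j(H)$ is exactly (C.1). Thus $H=H_{\tau_*}$, and by (C.2) the pair $(\alpha,\tau_*)$ solves both equations.

Conversely, for any solution pair, $H_{\tau_*}$ satisfies $D(H_{\tau_*})=\lambda/\alpha$ and the optimality condition, so it minimizes $Q$. By strict convexity of the square, $D_+$ takes the same value at all minimizers. This determines $\alpha$, and Proposition 3.1 then determines $\tau_*$. ∎
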